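\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\def\KL{\mathbf{d}_{\mathrm{KL}}}
\def\E{\mathbb{E}}
\def\I{\mathbb{I}}
\def\Z{\mathbb{Z}}
\def\relu{\mathrm{ReLU}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\sphere}{\mathbb{S}^{d-1}}

\title{A Short Proof of an Information-Theoretic\\ Neural Scaling Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural scaling law describes how a compute budget should be divided between parameters and data. For labels produced by an infinitely wide two-layer network, Jeon and Van Roy bounded the error of a finite-width learner and found that the bound is smallest when both quantities are near the square root of the budget. We give a short proof of this result, with the same learner and the same constants in the bound. By convexity, the learner is worse than the Bayes predictor by at most its misspecification error. The Bayes predictor is then controlled by counting truncated networks, and a single comparison locates the optimum. The entropy of the learner never enters. The argument also identifies the logarithmic factor in the optimal parameter count.
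\end{abstract}

\noindent\textbf{Keywords:} Information Theory $\cdot$ Neural Scaling Laws $\cdot$ Stick-Breaking

\section{Introduction}

Training a model with $p$ parameters on $T$ examples costs on the order of $C=pT$ operations. A fixed budget therefore forces a choice between a model that is too small to fit the truth and a dataset that is too small to identify it. \citet{kaplan} and \citet{hoffmann} studied this choice experimentally, and the latter concluded that $p$ and $T$ should grow at about the same rate.

\citet{jvr}, henceforth JVR, gave a mathematical counterpart for data generated by a ReLU network with Dirichlet process weights. Their main result is an error bound for a learner of finite width (their Corollary 4.2), together with the theorem that this bound is minimized at $p=\tilde\Theta(\sqrt C)$ (their Theorem 4.3). Their proof has three stages. The first bounds the error by a mutual information. The second uses six lemmas to estimate the misspecification error and the entropy of the learner, the latter through the number of distinct units in a sample from the Dirichlet process. The third analyzes a first-order optimality condition. The earlier analysis of \citet{jvr22} has the same estimation term. The monograph of \citet{monograph} treats a different learner, and its entropy estimate also counts distinct sampled units.

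Our observation is that the complexity of the learner need not be measured at all. Jensen's inequality compares the learner directly with the Bayes predictor, and the Bayes predictor can be analyzed through any approximation of the truth that we find convenient. We keep a \emph{fixed} number of units and round them, so that it suffices to count the possible outcomes. This removes the mutual information inequality, the entropy estimate and the count of distinct units. One lemma then bounds every approximation error, and evaluating the bound at one point replaces the optimality condition.

The tools are classical. Splitting the error at the Bayes predictor is also the first step of JVR. Bounding the Bayes error by a uniform mixture over a net is the method of \citet{yang}, and is a special case of the rate-distortion approach of \citet{monograph}. The variance calculation for sampled units is Maurey's, as used by \citet{barron}. Stick-breaking is due to \citet{sethuraman}, and the moments of its tail appear in \citet{ishwaran}.

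We obtain the main result of JVR in full. As in their work, the scaling law concerns the minimizer of an upper bound, and we make no claim that the bound is tight. Appendix \ref{apdx:extra}, which the proof does not use, accounts for their two intermediate theorems. It gives a short proof of their Theorem 3.1. It also shows that their Theorem 4.1 is false as printed when the rounding is coarse and the width is large; Theorem \ref{th:loss} below is a corrected form.

\section{A Framework for Prediction}

\subsection{Data}

A model $f$ assigns to each input $x$ a distribution $p_f(\cdot|x)$ on a discrete set of labels. The true model $F$ is random. Given $F$, the pairs $(X_t,Y_{t+1})$, $t\geq 0$, are iid. The inputs are independent of $F$, and $Y_{t+1}$ is drawn from $P^*_t=p_F(\cdot|X_t)$. The history available for predicting $Y_{t+1}$ is $H_t=(X_0,Y_1,\ldots,X_{t-1},Y_t,X_t)$. We write $\Z_{++}$ for the positive integers.

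\subsection{A Learning Objective}

A predictor maps $H_t$ to a distribution $P_t$ on labels. Its \emph{reducible error} over $T$ steps is
$$\frac1T\sum_{t=0}^{T-1}\E\left[\KL(P^*_t\|P_t)\right]=\frac1T\sum_{t=0}^{T-1}\E\left[\ln\frac{P^*_t(Y_{t+1})}{P_t(Y_{t+1})}\right].$$
The main proof uses two properties of the KL divergence: it is nonnegative (Gibbs' inequality), and it is jointly convex.

\section{Error of Constrained Predictors}

\subsection{Proxies}

A \emph{proxy} is a random model $\tilde F$ that is independent of the data given $F$, that is, a possibly randomized compression of $F$. Put $\hat P_t=p_{\tilde F}(\cdot|X_t)$. The \emph{misspecification error} and the \emph{constrained predictor} of $\tilde F$ are
$$\Delta(\tilde F)=\E\big[\KL(P^*_t\|\hat P_t)\big],\qquad \tilde P_t=\E\big[\hat P_t\,\big|\,H_t\big].$$
The former does not depend on $t$. The latter is the predictor of JVR, and we denote its reducible error by $\tilde\Lc_T(\tilde F)$.

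\subsection{A Bound with Two Proxies}

\begin{theorem}{\bf(two-proxy bound)}\label{th:two}
For all $T,N\in\Z_{++}$ and proxies $\tilde F$ and $G$, if $G$ takes at most $N$ values, then
$$\tilde\Lc_T(\tilde F)\ \leq\ \frac{\ln N}{T}+\Delta(G)+\Delta(\tilde F).$$
\end{theorem}

The first two terms bound the error of the Bayes predictor, and the third is the price of the constraint. The learner $\tilde F$ only has to be accurate. The proxy that we count is $G$, which appears in the analysis alone. All proofs are in Appendix \ref{apdx:proofs}.

\section{The Infinite-Width Example}

\subsection{Data Generating Process}

Fix integers $d\geq2$ and $K\geq1$. Inputs are $\mathcal N(0,I_d)$, labels are binary, and $p_f(1|x)=\sigma(f(x))$ with $\sigma(u)=1/(1+e^{-u})$. The hidden units of $F$ are the atoms of a Dirichlet process with scale $K$ and uniform base distribution on $\sphere$, each with a random sign. By the representation of \citet{sethuraman}, this means that
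$$F(x)=\sqrt{K+1}\sum_{j\geq1}s_j\,\bar\theta_j\,\relu(w_j^\top x),\qquad \bar\theta_j=V_j\prod_{i<j}(1-V_i),$$
where $V_j\sim{\rm Beta}(1,K)$, $w_j\sim{\rm uniform}(\sphere)$ and $s_j\sim{\rm uniform}\{\pm1\}$ are all independent. The $\bar\theta_j$ sum to one. Conditioning on $F$ means conditioning on all of these weights. Since $\E[V_j^2]=\frac{2}{(K+1)(K+2)}$ and $\E[(1-V_j)^2]=\frac{K}{K+2}$, summing a geometric series gives
\begin{equation}\label{eq:tail}
(K+1)\sum_{j>m}\E\big[\bar\theta_j^2\big]=\left(1+\frac2K\right)^{-m},\qquad m=0,1,2,\ldots
\end{equation}

\subsection{Constrained Predictor}

The learner of JVR samples $n$ units and rounds their directions. Draw $n$ indices iid from $\bar\theta=(\bar\theta_j)_{j\geq1}$, and let $\hat\theta_j$ be the fraction of draws equal to $j$. Let $w_{j,\epsilon}$ be a point nearest to $w_j$ in a finite $\epsilon$-cover $\sphere_\epsilon\subset\sphere$. The resulting network of width at most $n$ is
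$$\tilde F_{n,\epsilon}(x)=\sqrt{K+1}\sum_{j\geq1}s_j\,\hat\theta_j\,\relu(w_{j,\epsilon}^\top x).$$
Write $\tilde\Lc_{T,n,\epsilon}=\tilde\Lc_T(\tilde F_{n,\epsilon})$ and $\tilde\Lc_{T,n}=\inf_{\epsilon>0}\tilde\Lc_{T,n,\epsilon}$.

\subsection{Error Bound}

We apply Theorem \ref{th:two} with $G$ made of the first $\lfloor K\ln(1+n/K)\rfloor$ units of $F$, rounded.

\begin{theorem}\label{th:loss}
For all $n,K,T\in\Z_{++}$ and $\epsilon\in(0,1]$,
$$\tilde\Lc_{T,n,\epsilon}\ \leq\ \underbrace{\frac{K\ln\left(1+\frac nK\right)\left(\ln(2n)+d\ln\frac3\epsilon\right)}{T}}_{\rm estimation\ error}\ +\underbrace{\frac{3K}{4n}+\frac{\epsilon^2}{4}}_{\rm misspecification\ error}.$$
\end{theorem}

Taking $\epsilon^2=1/T$ gives Corollary 4.2 of JVR, without its restrictions $n\geq3$ and $K\geq2$.

\begin{corollary}\label{cor:bound}
For all $n,K,T\in\Z_{++}$,
$$\tilde\Lc_{T,n}\ \leq\ B(n,T):=\frac{dK\ln\left(1+\frac nK\right)\left(\ln(36eKT)+\frac2d\ln(2n)\right)}{2T}+\frac{3K}{n}.$$
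\end{corollary}

\subsection{Resulting Scaling Law}

A network of width $n$ has $dn$ parameters, so a budget $C$ allows the pairs $(n,T)\in\Z_{++}^2$ with $dnT\leq C$.

\begin{theorem}{\bf(compute-optimal parameter count)}\label{th:main}
For all integers $d,K\geq2$, if $(n^*,T^*)$ minimizes $B(n,T)$ subject to $dnT\leq C$, then
$$dn^*=\tilde\Theta\big(\sqrt C\big).$$
More precisely, for every $C\geq2$ with $\sqrt C/\ln C\geq2dK$, both $dn^*$ and $T^*$ lie between $\sqrt C/(8\ln C)$ and $8\sqrt C\ln C$. For fixed $d$ and $K$, moreover, $dn^*=\Theta(\sqrt C/\ln C)$ as $C\to\infty$.
\end{theorem}

The first assertion is Theorem 4.3 of JVR. A version that is uniform in $K$, like the second, needs some lower bound on the budget. Indeed, if $K=C^4$, then the first term of $B$ is $O(C\ln C)$, while each additional unit lowers the second by at least $3C^2$. In that case $n^*=\lfloor C/d\rfloor$ for large $C$.

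\section{Conclusion}

The square-root law reflects two rates. Sampling $n$ units approximates the true network with error of order $K/n$, while about $K\ln(1+n/K)$ leading units already describe it to that accuracy. The first rate sets the width, and the second sets the amount of data. Giving each rate its own proxy makes both calculations elementary. Since Theorem \ref{th:two} sees the learner only through $\Delta(\tilde F)$, it applies equally to other compressions of $F$, including those whose entropy is infinite or hard to estimate.

\appendix

\section{Proofs of the Main Results}\label{apdx:proofs}

\begin{proof}[Proof of Theorem \ref{th:two}]
Let $\bar P_t=\E[P^*_t|H_t]$ be the Bayes predictor, which is the law of $Y_{t+1}$ given $H_t$. By joint convexity,
\begin{equation}\label{eq:jensen}
\E\left[\ln\frac{\bar P_t(Y_{t+1})}{\tilde P_t(Y_{t+1})}\right]=\E\left[\KL\Big(\E[P^*_t|H_t]\,\Big\|\,\E[\hat P_t|H_t]\Big)\right]\leq\Delta(\tilde F).
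\end{equation}
Let $Q$ be the average of $\prod_{t<T}p_g(Y_{t+1}|X_t)$ over the possible values $g$ of $G$, with equal weights. Then
\begin{equation}\label{eq:mixture}
\E\left[\ln\frac{\prod_{t<T}P^*_t(Y_{t+1})}{\prod_{t<T}\bar P_t(Y_{t+1})}\right]
\overset{(a)}{\leq}\E\left[\ln\frac{\prod_{t<T}P^*_t(Y_{t+1})}{Q}\right]
\overset{(b)}{\leq}\ln N+T\Delta(G).
\end{equation}
Here $(a)$ is Gibbs' inequality: given the inputs, both denominators are probability mass functions of the label sequence, and the first is the true one. Step $(b)$ uses $Q\geq\frac1N\prod_{t<T}p_G(Y_{t+1}|X_t)$. Sum \eqref{eq:jensen} over $t<T$, add \eqref{eq:mixture}, and divide by $T$.
\end{proof}

\subsection{Proof of the Error Bound}

\begin{lemma}{\bf(error of a perturbed network)}\label{le:perturb}
Let $a_j\geq0$ and $v_j\in\sphere$, $j\geq1$, be functions of $(\bar\theta_i,w_i)_{i\geq1}$ and of independent auxiliary randomness. If $\E[a_j|\bar\theta]\leq\bar\theta_j$ and $\|v_j-w_j\|\leq\epsilon$ for all $j$, then the proxy $G(x)=\sqrt{K+1}\sum_js_ja_j\relu(v_j^\top x)$ satisfies
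$$8\Delta(G)\ \leq\ (K+1)\sum_j\E\left[(\bar\theta_j-a_j)^2\right]+\epsilon^2.$$
\end{lemma}

\begin{proof}
Let $\psi(u)=\ln(1+e^u)$. The KL divergence between Bernoulli laws with logits $u$ and $u'$ is the Taylor remainder $\psi(u')-\psi(u)-\psi'(u)(u'-u)$. It is at most $(u-u')^2/8$, because $\psi''\leq1/4$. Hence, with $X=X_0$,
\begin{align*}
\frac{8\Delta(G)}{K+1}\ \leq\ \frac{\E[(F(X)-G(X))^2]}{K+1}
&\overset{(a)}{=}\sum_j\E\left[\big(\relu(\bar\theta_jw_j^\top X)-\relu(a_jv_j^\top X)\big)^2\right]\\
&\overset{(b)}{\leq}\sum_j\E\left[\|\bar\theta_jw_j-a_jv_j\|^2\right]\\
&\overset{(c)}{=}\sum_j\E\left[(\bar\theta_j-a_j)^2\right]+\sum_j\E\left[\bar\theta_ja_j\|w_j-v_j\|^2\right],
\end{align*}
where $(a)$ holds because the independent signs cancel the cross terms and $\relu$ is positively homogeneous, $(b)$ because $\relu$ is $1$-Lipschitz and $\E[XX^\top]=I_d$, and $(c)$ because $w_j$ and $v_j$ are unit vectors. The last sum is at most $\epsilon^2\sum_j\E[\bar\theta_j^2]$, which is $\epsilon^2/(K+1)$ by \eqref{eq:tail} with $m=0$.
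\end{proof}

\begin{proof}[Proof of Theorem \ref{th:loss}]
Given $\bar\theta$, the frequency $\hat\theta_j$ has mean $\bar\theta_j$ and variance $\bar\theta_j(1-\bar\theta_j)/n$. Lemma \ref{le:perturb} and \eqref{eq:tail} give
$$8\Delta(\tilde F_{n,\epsilon})\ \leq\ \frac{K+1}{n}\left(1-\frac1{K+1}\right)+\epsilon^2\ =\ \frac Kn+\epsilon^2.$$

Let $\ell=\ln(1+n/K)$ and $m=\lfloor K\ell\rfloor\leq n$. Define $G$ as in Lemma \ref{le:perturb}, with $a_j=\lfloor n\bar\theta_j\rfloor/n$ for $j\leq m$ and $a_j=0$ for $j>m$. Take $v_j$ nearest to $w_j$ in a maximal $\epsilon$-separated subset of $\sphere$. Such a set is an $\epsilon$-cover, and by comparing volumes it has at most $(1+2/\epsilon)^d\leq(3/\epsilon)^d$ points. Each of the $m$ retained units has two possible signs and, since $\bar\theta_j<1$, at most $n$ possible weights. So $G$ takes at most $\big(2n(3/\epsilon)^d\big)^m$ values. Moreover,
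$$8\Delta(G)\ \overset{(a)}{\leq}\ \frac{(K+1)m}{n^2}+\left(1+\frac2K\right)^{-m}+\epsilon^2\ \overset{(b)}{\leq}\ \frac{2K}{n}+3e^{-\ell}+\epsilon^2\ \leq\ \frac{5K}{n}+\epsilon^2,$$
where $(a)$ follows from Lemma \ref{le:perturb} and \eqref{eq:tail}, and $(b)$ from $K\ell-1\leq m\leq n$ and $1+2/K\leq3\leq(1+2/K)^K$. Substitute these three estimates into Theorem \ref{th:two}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bound}]
Take $\epsilon^2=1/T$ in Theorem \ref{th:loss}, so that $d\ln(3/\epsilon)=\frac d2\ln(9T)$. Replacing $9T$ by $36eKT$ raises the bound by at least $K\ln(1+n/K)/T\geq(\ln2)/T$. This absorbs the term $\epsilon^2/4=1/(4T)$.
\end{proof}

\subsection{Optimal Width}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $L=\ln C$ and $p=\sqrt C/L$. Assume that $p\geq2dK$, as holds for all large $C$. Write
$$\frac{B(n,T)}{dK}=\frac{\lambda(n,T)}{T}+\frac{3}{dn},\qquad \lambda(n,T)=\ln\left(1+\frac nK\right)\left(\frac{\ln(36eKT)}{2}+\frac{\ln(2n)}{d}\right).$$
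The assumption gives $\sqrt C\geq8\ln2$, so $L\geq3$ and $C\geq(12K)^2\geq72eK$. Every feasible pair therefore has $\lambda(n,T)\leq L\cdot\frac12\ln(72eKnT)\leq L^2$.

Since $C=L^2p^2$, the pair $(\lfloor p/d\rfloor,\lfloor L^2p\rfloor)$ is feasible. Its width is at least $4$, so it remains available if one requires $n\geq3$. Each floor loses at most a factor of two. Comparing the minimizer with this pair, and writing $\lambda^*=\lambda(n^*,T^*)$, we obtain
\begin{equation}\label{eq:compare}
\frac{\lambda^*}{T^*}+\frac{3}{dn^*}\ \leq\ \frac2p+\frac6p\ =\ \frac8p.
\end{equation}
The second term gives $dn^*\geq3p/8$. Hence $n^*/K\geq3/4$ and $\lambda^*\geq\frac12\ln(7/4)\ln(72e)>1$, so the first term gives $T^*\geq p/8$. Thus $dn^*$ and $T^*$ are both at least $p/8$. Their product is at most $C$, so both are at most $8C/p=8L\sqrt C$.

For fixed $d$ and $K$, these lower bounds on $n^*$ and $T^*$ imply $\lambda^*=\Omega(L^2)$. Then \eqref{eq:compare} gives $T^*=\Omega(L^2p)$, and so $3p/8\leq dn^*\leq C/T^*=O(p)$.
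\end{proof}

\section{The Intermediate Theorems of Jeon and Van Roy}\label{apdx:extra}

Nothing above depends on this appendix.

\subsection{The Mutual Information Bound}

The following is Theorem 3.1 of JVR. The requirement that $\tilde F$ be a proxy is implicit there. The proof is the usual change of measure behind the Donsker--Varadhan inequality.

\begin{proposition}
For all $T\in\Z_{++}$ and proxies $\tilde F$,
$$\tilde\Lc_T(\tilde F)\ \leq\ \frac{\I(F;\tilde F)}{T}+\Delta(\tilde F).$$
\end{proposition}

\begin{proof}
We may assume that the right side is finite, so that the ratios below exist almost surely. Let $q_t$ be the law of $\tilde F$ given $H_t$. Then $r_t(df)=p_f(Y_{t+1}|X_t)\,q_t(df)/\tilde P_t(Y_{t+1})$ is a probability measure determined by $H_{t+1}$. Gibbs' inequality, applied conditionally on $H_{t+1}$, gives
$$\E\left[\ln\frac{\hat P_t(Y_{t+1})}{\tilde P_t(Y_{t+1})}\right]=\E\left[\ln\frac{dr_t}{dq_t}(\tilde F)\right]\leq\E\left[\ln\frac{dq_{t+1}}{dq_t}(\tilde F)\right]=\I(\tilde F;H_{t+1}|H_t).$$
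Sum over $t<T$. The left side becomes $T\tilde\Lc_T(\tilde F)-T\Delta(\tilde F)$. By the chain rule and data processing, the right side is at most $\I(\tilde F;H_T)\leq\I(\tilde F;F)$.
\end{proof}

\subsection{The Rounding Term}

Theorem 4.1 of JVR has the estimation term of Theorem \ref{th:loss}, but its misspecification term is $3K(1+d\epsilon^2)/n$. Theorem \ref{th:loss} implies that statement whenever $\epsilon^2\leq\min\{1,9K/n\}$. It cannot hold in general: for fixed $\epsilon$ and $n=T\to\infty$ its bound tends to zero, contradicting the proposition below. The discrepancy comes from their Lemma A.4, which treats the signs of the $n$ sampled units as uncorrelated, although repeated draws of a unit share a sign.

\begin{proposition}
For all $d\geq2$, $K\in\Z_{++}$, $\epsilon>0$ and finite covers $\sphere_\epsilon$, we have $\inf_{n,T}\tilde\Lc_{T,n,\epsilon}>0$.
\end{proposition}

\begin{proof}
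Choose a closed ball $U$ of positive radius that meets none of the hyperplanes $v^\perp$, $v\in\sphere_\epsilon$. Let $\mathcal H$ be the set of $C^1$ functions $U\to[0,1]$ whose gradient is bounded by $K+1$ and is $(K+1)$-Lipschitz. By the Arzel\`a--Ascoli theorem, $\mathcal H$ is compact in $L^2(U)$, taken with the Gaussian measure.

On $U$, every realization of $\tilde F_{n,\epsilon}$ is linear with gradient of norm at most $\sqrt{K+1}$. The posterior of $\tilde F_{n,\epsilon}$ does not depend on $X_t$. So $\tilde P_t(1)$, as a function of $X_t\in U$, is a mixture of sigmoids of such linear functions and belongs to $\mathcal H$. By Pinsker's inequality,
$$\tilde\Lc_{T,n,\epsilon}\ \geq\ 2\,\E\left[{\rm dist}_{L^2(U)}(\sigma\circ F,\mathcal H)^2\right],$$
and the right side does not depend on $n$ or $T$.

With positive probability, $\bar\theta_1>1/2$ and $w_1^\perp$ contains an interior point $x$ of $U$. For $u>0$, the second difference of $\relu(w_j^\top\,\cdot\,)$ at $x$ with step $uw_1$ lies in $[0,u]$, and it equals $u$ when $j=1$. Therefore
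$$|F(x+uw_1)+F(x-uw_1)-2F(x)|\ \geq\ \sqrt{K+1}\,(2\bar\theta_1-1)\,u.$$
On this event the continuous function $\sigma\circ F$ is not differentiable at $x$, so its distance from $\mathcal H$ is positive.
\end{proof}

\end{document}
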